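# Stability of Receding Horizon Control with Short Horizons for Dissipative Systems with Energy Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Receding Horizon Control (RHC) without terminal costs or terminal constraints is studied in Hilbert spaces, for a prediction horizon $T$ and a control horizon $0<\tau<T$. The plant model is exact, and the stage cost is the energy of the state plus the squared norm of the control. Consider a linear system with $\|e^{At}\|\le e^{\omega t}$, $\omega\ge0$, an admissible (possibly unbounded) control operator, and an infinite-horizon optimal cost of at most $\gamma|y_0|^2$. RHC is shown to be exponentially stabilizing if $T-\tau>11\gamma\log(1+2\omega\gamma)$. If the system is dissipative ($\omega=0$), every horizon is therefore stabilizing, however short it is compared with the control time. The decay rate is then at least $(T-\tau)/(2\gamma(T-\tau+8\gamma))$, which is sharp up to a universal factor for $\tau\le T/2$, and the suboptimality is bounded explicitly.

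Two further results concern bounded control operators. For dissipative linear systems that need not be exponentially stabilizable, RHC is strongly stable if and only if collocated damping is. The two also have the same polynomial or logarithmic decay rates on spaces of sufficiently small positive regularity. For passive semilinear systems that damping stabilizes uniformly on bounded sets, RHC with any fixed horizons is globally stabilizing, provided that finite-horizon minimizers exist and the input constraint set contains a ball around zero.

**Key words.** Receding Horizon Control, Model Predictive Control, Stability, Dissipative Systems, Wave Equation

**MSC codes.** 49N10, 93B45, 93C25, 93D15

## 1. Introduction

In Receding Horizon Control, an optimal control problem is solved on a window of length $T$, the control is applied during a time $\tau$, and the window is shifted. Stability can be enforced by a suitable terminal cost, see, e.g., Ito and Kunisch [13]. Without terminal conditions, the general theory guarantees stability for *sufficiently long* horizons. This is the conclusion of Grüne [10] and Reble and Allgöwer [18], and of Azmi and Kunisch [2] for the wave equation. Related results for linear-quadratic problems and for semidefinite costs are given in [8, 3].

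The starting point of this paper is the work of Veldman and Zuazua [22]. In finite dimensions, they obtain the decay rate $\mu_\infty-K_1e^{-2\mu_\infty(T-\tau)}$, where $\mu_\infty$ is the decay rate of the infinite-horizon optimal feedback. Their first example is a chain of masses and springs with $\mu_\infty\approx0.015$. The exponential factor is then small only for very long horizons, yet their simulations behave well for $T-\tau=4$. For a wave equation that violates the Geometric Control Condition (GCC), no positive $\mu_\infty$ exists at all. This raises the question whether energy-conserving systems need a long horizon in the first place.

It is shown here that they do not, when the state cost is the energy. More generally, if the uncontrolled state grows at most at a small rate $\omega$ and the optimal cost is at most $\gamma|y_0|^2$, a value of $T-\tau$ of order $\omega\gamma^2$ suffices. The conditions on the horizons contain only $\omega$ and $\gamma$, so they are independent of the dimension and cover boundary control. For bounded control operators, the method also applies to dissipative systems that are not exponentially stabilizable and to passive semilinear systems with input constraints.

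Two earlier lines of work on short horizons are closest. Altmüller, Grüne, and Worthmann [1] stabilize the one-dimensional wave equation with a short horizon by designing a weighted energy as the cost. The fake algebraic Riccati technique [17, 7] derives the stability of the frozen feedback $-B^*P(T)$ from monotonicity and concavity properties of matrix Riccati equations. The qualitative finite-dimensional statement for $\omega=0$ in the limit $\tau\to0$ is within reach of that technique and is not claimed as new. The explicit rates, the horizon bound of order $\omega\gamma^2$, and the results in infinite dimensions appear to be new.

Section 2 introduces the algorithm, the main idea, and the results, which are proved in Section 3. Section 4 applies them to wave equations and examines their sharpness. Section 5 discusses their limitations. The supporting lemmas are proved in Appendices A and B.

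## 2. Main ideas and results

### 2.1. Receding horizon control

Let $X$ and $U$ be real Hilbert spaces (complex spaces are regarded as real ones), and consider
$$\dot x(t)=Ax(t)+Bu(t).\tag{2.1}$$
The following is assumed in all results on linear systems.

**Assumption 1.** $A$ generates a $C_0$-semigroup on $X$ with $\|e^{At}\|\le e^{\omega t}$ for some $\omega\ge0$. The operator $B$ is admissible [21], i.e., $u\mapsto\int_0^te^{A(t-s)}Bu(s)\,ds$ is bounded from $L^2(0,t;U)$ to $X$.

The system is called *dissipative* if $\omega=0$. A *trajectory* is a pair $(x,u)$ consisting of a locally square integrable control and a corresponding mild solution, which is continuous in $X$. The norm of $L^2(a,b)$ is denoted by $\|\cdot\|_{a,b}$. For $0<r\le\infty$, let
$$J_r(u;x_0)=\int_0^r\ell(x,u)\,dt,\qquad \ell(x,u)=|x|^2+|u|^2,\qquad V_r(x_0)=\inf_uJ_r(u;x_0),$$
where $x(0)=x_0$. A finite infimum is attained at a unique trajectory, namely the element of least norm of a closed affine subspace of $L^2\times L^2$. For $r<\infty$, this trajectory is linear in $x_0$, and $V_r(x_0)=\langle P(r)x_0,x_0\rangle$. The operators $P(r)$ are bounded, self-adjoint, and nondecreasing in $r$, with $P(0)=0$. Set
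$$\gamma=\sup_{|x_0|=1}V_\infty(x_0)\in(0,\infty].$$

**Algorithm 1 (Receding Horizon Control).**

- **Step 1.** Fix $0<\tau<T$, and set $y(0)=y_0$ and $k=0$.
- **Step 2.** Compute a minimizer $u_k$ of $J_T(\cdot\,;y(k\tau))$.
- **Step 3.** Apply $u(t)=u_k(t-k\tau)$ on $[k\tau,k\tau+\tau)$, which determines the state $y$ up to time $k\tau+\tau$.
- **Step 4.** Replace $k$ by $k+1$ and return to Step 2.

From now on, $(y,u)$ denotes the RHC trajectory. RHC is *exponentially stabilizing* if there are $K,\mu>0$ with $|y(t)|\le Ke^{-\mu t}|y_0|$ for all $t$ and $y_0$.

*Remark.* Bounded coercive weights in the cost can be absorbed in the norms of $X$ and $U$. The constant $\omega$ must then be measured in the norm defined by the cost.

### 2.2. Main idea

Introduce
$$\sigma=T-\tau,\qquad \rho(t)=T-(t\bmod\tau)\in(\sigma,T],$$
so that $\rho(t)$ is the time that remains in the current window. Instead of comparing $P(r)$ with its limit, as in [22], it is normalized by the bound on the cost of the zero control:
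$$\varphi(r)=\int_0^re^{2\omega s}ds\ge r,\qquad \Pi(r)=\frac{P(r)}{\varphi(r)},\qquad \Pi_t=\Pi(\rho(t)).$$

**Lemma 2.1.** *For $r>0$, $0\le\Pi(r)\le I$, and $\Pi(r)$ is nonincreasing in $r$. If $x$ is an optimal state on $[0,r]$, then*
$$|x(r)|^2\le e^{2\omega r}\,V_r(x(0))/\varphi(r).\tag{2.2}$$

In particular, $N=\Pi(\sigma)-\Pi(T)\ge0$. For two trajectories $(z_1,v_1)$ and $(z_2,v_2)$, define the measure
$$D[z_1,z_2]=\frac{\langle(I-\Pi_t)z_1,z_2\rangle+\langle v_1,v_2\rangle}{\varphi(\rho(t))}\,dt+\sum_{k\ge1}\langle Nz_1(k\tau),z_2(k\tau)\rangle\,\delta_{k\tau}.$$
It is symmetric, bilinear, and positive semidefinite in the two trajectories.

**Lemma 2.2.** *For every trajectory $(z,v)$ on $[a,\infty)$, $a\ge0$, the right-continuous function $\beta(t)=\langle\Pi_ty(t),z(t)\rangle$ satisfies*
$$d\beta=2\omega\beta\,dt-D[y,z]\quad\text{on }(a,\infty).\tag{2.3}$$

Both lemmas are proved in Appendix A. Let
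$$H(t)=\langle\Pi_ty(t),y(t)\rangle .$$
For $\omega=0$, this is the average predicted cost over the rest of the window. The choice $z=y$ in (2.3) shows that $e^{-2\omega t}H(t)$ is nonincreasing.

This decrease need not be strict on any single window, because a wave may be far from the control region. The main idea is that (2.3) holds for *every* trajectory $z$. It can thus be tested against an infinite-horizon optimal trajectory, which extends over many windows. The Cauchy–Schwarz inequality for $D$ then turns the finiteness of $\gamma$ into a lower bound for the dissipation $D[y,y]$.

### 2.3. Main results

#### 2.3.1. Results for stabilizable linear systems

**Theorem 2.3 (Decay rate and suboptimality).** *Suppose that $\gamma<\infty$ and that*
$$\mu:=\frac{T-\tau}{2\gamma\,(T-\tau+8\gamma)}-\omega>0.$$
*Then there is a constant $K$, independent of $t$ and $y_0$, such that*
$$|y(t)|\le Ke^{-\mu t}|y_0|,\qquad J_\infty(u;y_0)\le\Big(1+\frac{1+2\omega T}{2\mu T}\Big)V_\infty(y_0).$$
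*For $\omega=0$, this holds for all $0<\tau<T$, and the second estimate reads*
$$J_\infty(u;y_0)\le\Big(1+\frac\gamma T+\frac{8\gamma^2}{T(T-\tau)}\Big)V_\infty(y_0).$$

**Theorem 2.4 (Stabilizing horizons).** *If $\gamma<\infty$ and*
$$T-\tau>11\,\gamma\log(1+2\omega\gamma),\tag{2.4}$$
*then RHC is exponentially stabilizing. Conversely, if RHC is exponentially stabilizing for some $T$ and $\tau$, then $\gamma<\infty$.*

For a dissipative system, either all pairs $0<\tau<T$ are therefore exponentially stabilizing, or none is.

*Remark.* The estimates in [10, 18, 2] start from upper bounds for $V_r$ with $r\le T$. For $\omega=0$ and $T\le\gamma$, the available bound $V_r(x)\le\min\{r,\gamma\}|x|^2$ is also satisfied on this range by the system $\dot x=0$. It cannot imply decay on its own.

#### 2.3.2. Results without exponential stabilizability

Now let $\omega=0$ and let $B$ be bounded, but allow $\gamma=\infty$. Slow decay under the infinite-horizon optimal feedback was studied in this situation by Han and Zuazua [11]. For RHC, the relevant comparison is the collocated damping $u=-B^*y$, which generates the contraction semigroup $S(t)=e^{(A-BB^*)t}$. For $0<s<1$, let
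$$|x|_s=|x|+\sup_{0<h\le1}h^{-s}|e^{Ah}x-x|.$$
This is a norm for the real interpolation space $(X,D(A))_{s,\infty}$, see [6].

**Theorem 2.5 (RHC and damping).** *Let $\omega=0$, let $B$ be bounded, and let $0<\tau<T$.*

*(i) $y(t)\to0$ for all $y_0$ if and only if $S(t)x\to0$ for all $x$.*

*(ii) There is an $s_0\in(0,\frac14)$, depending on $A$, $B$, $T$, and $\tau$, with the following property. Let $0<s<s_0$, and let $m:[0,\infty)\to(0,\infty)$ be nonincreasing with $\sup_tm(t)/m(2t)<\infty$. Then*
$$\sup_{t\ge0,\ |y_0|_s\le1}\frac{|y(t)|}{m(t)}<\infty\quad\Longleftrightarrow\quad\sup_{t\ge0,\ |x|_s\le1}\frac{|S(t)x|}{m(t)}<\infty .$$

#### 2.3.3. Results for nonlinear systems with input constraints

Consider
$$\dot x=Ax+F(x)+Bu,\qquad \ell(x,u)=E(x)+|u|^2,\tag{2.5}$$
and minimize in Algorithm 1 over controls with values in a set $U_{\rm ad}\subseteq U$.

**Assumption 2.**

- $A$ generates a $C_0$-semigroup, $B$ is bounded, $F:X\to X$ is Lipschitz on bounded sets, and $F(0)=0$.
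- $E$ is continuous, and for every $R$ there is a $c_R$ with $|x|^2\le E(x)\le c_R|x|^2$ for $|x|\le R$.
- The system is passive: every mild solution $x$ with a $U$-valued control $v$ satisfies
$$E(x(b))\le E(x(a))+2\int_a^b\langle v,B^*x\rangle\,dt,\qquad a\le b.\tag{2.6}$$
- $U_{\rm ad}$ contains a ball around $0$, and the problem with horizon $T$ has a minimizer for every initial state.

The *damped system* is (2.5) with the unconstrained feedback $u=-B^*x$.

**Theorem 2.6 (Global stability of nonlinear RHC).** *Let Assumption 2 hold, let $0<\tau<T$, and choose any global minimizers in Algorithm 1. For every $R$ there is a $K$ such that $|y(t)|\le K|y_0|$ for $|y_0|\le R$. Moreover:*

*(i) If the solutions of the damped system tend to zero uniformly for initial states in bounded sets, then $y(t)\to0$ for all $y_0\in X$.*

*(ii) Suppose that for every $R$ there are $K_R,\mu_R>0$ such that the solutions of the damped system with $|x(0)|\le R$ satisfy $|x(t)|\le K_Re^{-\mu_Rt}|x(0)|$. Then the RHC trajectories have the same property, with other constants.*

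Note that the horizons depend neither on the size of $y_0$ nor on that of $U_{\rm ad}$.

## 3. Proofs

The letter $K$ stands for constants that may depend on the system, $T$, and $\tau$, but not on time or on the trajectories.

### 3.1. Decay rate and suboptimality (Theorem 2.3)

Write $\Theta=\gamma+8\gamma^2/\sigma$, so that $2\mu=1/\Theta-2\omega$. In particular, $2\omega\gamma<1$. Set
$$\xi(t)=\Pi_ty(t),\qquad f(t)=e^{-2\omega t}|\xi(t)|^2,\qquad\tilde H(t)=e^{-2\omega t}H(t).$$
By Lemmas 2.1 and 2.2, $f\le\tilde H$, and $\nu:=-d\tilde H=e^{-2\omega t}D[y,y]$ is a nonnegative measure.

**Step 1: the dissipation of a test trajectory.** Every trajectory $(z,v)$ on $[a,\infty)$ satisfies
$$D[z,z]\big((a,\infty)\big)\le\frac2\sigma\int_a^\infty\ell(z,v)\,dt.\tag{3.1}$$
Indeed, the density of the first part of $D[z,z]$ is at most $\ell(z,v)/\sigma$. For the second part, note that $-(1/\varphi)'(r)=\omega^2/\sinh^2(\omega r)\le r^{-2}$, where the middle term is read as $r^{-2}$ if $\omega=0$. Since $P(T)\ge P(\sigma)$,
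$$N\le\Big(\frac1{\varphi(\sigma)}-\frac1{\varphi(T)}\Big)P(\sigma)\le\frac{\tau}{\sigma T}P(\sigma).$$
Furthermore, $V_\sigma(z(k\tau))\le\int_{k\tau}^{k\tau+\sigma}\ell(z,v)\,dt$, and each time lies in at most $\lceil\sigma/\tau\rceil\le T/\tau$ of the intervals $[k\tau,k\tau+\sigma)$. Summing over $k$ proves (3.1).

**Step 2: testing with an optimal trajectory.** Fix $a\ge0$. Let $(z,v)$ be the infinite-horizon optimal trajectory with $z(a)=\xi(a)$. Its cost is at most $\gamma|\xi(a)|^2$, and $\beta(a)=|\xi(a)|^2$.

Put $\lambda=\omega+1/(2\gamma)$ and integrate (2.3) against $e^{-\lambda(t-a)}$. The boundary term at infinity vanishes along a sequence, because $f$ is bounded and $z\in L^2$. Hence
$$|\xi(a)|^2=(\lambda-2\omega)\int_a^\infty e^{-\lambda(t-a)}\langle\xi,z\rangle\,dt+\int_{(a,\infty)}e^{-\lambda(t-a)}\,D[y,z].$$
Since $0\le\lambda-2\omega\le1/(2\gamma)$, the Cauchy–Schwarz inequality and (3.1) give
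$$|\xi(a)|\le\Big(\frac1{4\gamma}\int_a^\infty e^{-2\lambda(t-a)}|\xi|^2dt\Big)^{1/2}+\Big(\frac{2\gamma}\sigma\int_{(a,\infty)}e^{-2\lambda(t-a)}D[y,y]\Big)^{1/2}.$$
After squaring and multiplying by $e^{-2\omega a}$, this yields
$$f(a)\le\frac1{2\gamma}\int_a^\infty e^{-(t-a)/\gamma}f(t)\,dt+\frac{4\gamma}\sigma\int_{(a,\infty)}e^{-(t-a)/\gamma}\,d\nu(t).\tag{3.2}$$

Integrating over $a\in(t_0,t_1)$ gives
$$\int_{t_0}^{t_1}f\,dt\le\frac12\int_{t_0}^{t_1}f\,dt+\frac\gamma2\sup f+\frac{4\gamma^2}\sigma\tilde H(t_0).$$
Thus $f$ is integrable. Integrating (3.2) once more, now over $(t_0,\infty)$, shows that
$$\int_{t_0}^\infty f\,dt\le\frac{8\gamma^2}{\sigma}\tilde H(t_0).$$

**Step 3: the decay of $H$.** Because $0\le\Pi_t\le I$ and $\|\Pi_t\|\le\gamma/\varphi(\rho(t))$,
$$H-|\xi|^2=\langle\Pi_t(I-\Pi_t)y,y\rangle\le\gamma\,\frac{\langle(I-\Pi_t)y,y\rangle}{\varphi(\rho(t))}.$$
Therefore $(\tilde H-f)\,dt\le\gamma\,d\nu$, and Step 2 gives
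$$\Phi(t_0):=\int_{t_0}^\infty\tilde H\,dt\le\Theta\tilde H(t_0),\qquad t_0\ge0 .$$
A standard argument [15, Theorem 8.1] now applies. From $\Phi\le-\Theta\Phi'$ it follows that $\Phi(t)\le\Theta H(0)e^{-t/\Theta}$. Since $\tilde H$ is nonincreasing, $\Theta\tilde H(t)\le\Phi(t-\Theta)$ for $t\ge\Theta$. Consequently,
$$H(t)\le e^{1-2\mu t}H(0),\qquad\int_0^\infty H\,dt=\Phi(0)+2\omega\int_0^\infty e^{2\omega t}\Phi\,dt\le\frac{H(0)}{2\mu}.\tag{3.3}$$

**Step 4: the cost and the state.** Write $y_k=y(k\tau)$. By Bellman's principle, the cost on $[k\tau,k\tau+\tau]$ is $V_T(y_k)-V_\sigma(y_{k+1})$. For $k\ge1$, Lemma 2.1 and the monotonicity of $\tilde H$ give
$$V_T(y_k)-V_\sigma(y_k)\le(\varphi(T)-\varphi(\sigma))H(k\tau)=e^{2\omega T}\int_0^\tau e^{-2\omega s}H(k\tau)\,ds\le e^{2\omega T}\int_{k\tau-\tau}^{k\tau}H\,dt.$$
Sum over $k$ and use (3.3). Since $H(0)=V_T(y_0)/\varphi(T)$ and $e^{2\omega T}/\varphi(T)=2\omega+1/\varphi(T)$,
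$$J_\infty(u;y_0)\le V_T(y_0)+e^{2\omega T}\frac{H(0)}{2\mu}\le\Big(1+\frac{1+2\omega T}{2\mu T}\Big)V_T(y_0).\tag{3.4}$$
The suboptimality estimate follows because $V_T\le V_\infty$.

Let $\mathcal J(t)=\int_t^\infty\ell(y,u)\,ds$. Applying (3.4) to $y_k$ gives $\mathcal J(k\tau)\le KH(k\tau)$. Hence $\mathcal J(t)\le Ke^{-2\mu t}|y_0|^2$ by (3.3). By admissibility, $|y(t)|\le K(|y(s)|+\|u\|_{s,t})$ for $0\le t-s\le1$. Taking $s=0$ covers $t\le1$, and averaging over $s$ gives
$$|y(t)|^2\le K\mathcal J(t-1),\qquad t\ge1.\tag{3.5}$$
This proves the theorem. ∎

### 3.2. Stabilizing horizons (Theorem 2.4)

Let $\kappa=2\omega\gamma$. If $\kappa\le1/8$, then (2.4) gives
$$\frac\sigma\gamma>\frac{11\kappa}{1+\kappa}\ge\frac{8\kappa}{1-\kappa}.$$
This implies $\mu>0$, so Theorem 2.3 applies.

If $\kappa>1/8$, then $9\log(1+\kappa)>1$, and (2.4) gives $\sigma>\gamma(1+2\log(1+\kappa))$. Thus $\sigma>\gamma$ and
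$$\alpha:=1-(1+\kappa)^2e^{1-\sigma/\gamma}>0.$$
In this range, the relaxed dynamic programming argument of [10, 18] suffices.

Let $x$ be the optimal state on $[0,T]$ starting from $y_k$, and let $W(t)=V_{T-t}(x(t))$. Then $W\le\gamma|x|^2\le-\gamma W'$. Choose $r\le\gamma$ with $\varphi(r)=\gamma$, so that $e^{2\omega r}=1+\kappa$. Applying (2.2) on $[T-r,T]$ gives, for $0\le s\le\tau$,
$$|x(T)|^2\le\frac{1+\kappa}\gamma W(T-r)\le\frac{1+\kappa}\gamma e^{1-\sigma/\gamma}W(s)\le(1+\kappa)e^{1-\sigma/\gamma}|x(s)|^2.$$
Since $\|P(\tau)\|\le\min\{\varphi(\tau),\gamma\}\le(1+\kappa)\tau$, it follows that
$$V_T(y_{k+1})\le W(\tau)+V_\tau(x(T))\le V_T(y_k)-\alpha\int_{k\tau}^{k\tau+\tau}\ell(y,u)\,dt.$$
Summation gives $\alpha\mathcal J(k\tau)\le V_T(y_k)$. Moreover, $V_T(y_k)\le\mathcal J(k\tau)-\mathcal J(k\tau+n\tau)$ for $n=\lceil T/\tau\rceil$. Hence $\mathcal J(k\tau+n\tau)\le(1-\alpha)\mathcal J(k\tau)$, and (3.5) gives exponential stability.

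The converse follows from $V_\infty(y_0)\le\sum_kV_T(y_k)\le\varphi(T)\sum_k|y_k|^2$. ∎

### 3.3. RHC and damping (Theorem 2.5)

Each of the two closed loops will be viewed as the other one with a square integrable disturbance. Comparisons of this type between damped and undamped systems go back to Haraux [12].

Extend $\rho$ periodically to $\mathbb R$. For a trajectory $(z,v)$, define the residuals
$$g=v+B^*P(\rho(t))z,\qquad w=v+B^*z.$$
Then $g=0$ for RHC and $w=0$ for damping.

Since $A$ is dissipative and $2\langle v,B^*z\rangle=|w|^2-|v|^2-|B^*z|^2$,
$$\|v\|_{a,b}^2+\|B^*z\|_{a,b}^2\le\Delta(a,b):=|z(a)|^2-|z(b)|^2+\|w\|_{a,b}^2.\tag{3.6}$$
Applying this to the difference between $(z,v)$ and a damped trajectory gives
$$|z(b)-S(b-a)z(a)|\le\|w\|_{a,b}.\tag{3.7}$$

Between updates, the usual completion of squares [5, Part IV] reads $\frac d{dt}V_{\rho(t)}(z(t))=|g|^2-|z|^2-|v|^2$. At updates, $H_z(t)=V_{\rho(t)}(z(t))/\rho(t)$ does not increase, by Lemma 2.1. Therefore
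$$H_z(b)+\frac1T\int_a^b\big(\langle(I-\Pi_t)z,z\rangle+|v|^2\big)dt\le H_z(a)+\frac1\sigma\|g\|_{a,b}^2.\tag{3.8}$$
Now $w=v+(g-v)/\rho+B^*(I-\Pi_t)z$, and $|(I-\Pi_t)z|^2\le\langle(I-\Pi_t)z,z\rangle$. Hence
$$\|w\|_{a,b}^2\le K(H(a)-H(b))\ \text{ for RHC},\qquad\|w\|_{a,b}\le K\|g\|_{a,b}\ \text{ if }z(a)=0.\tag{3.9}$$

The next two lemmas are proved in Appendix B.

**Lemma 3.1.** *There are a bounded operator $G$ on $X$ and a Lipschitz map $\Gamma:[0,T]\to\mathcal L(X,U)$ such that all trajectories satisfy*
$$w-g=\Gamma(\rho(t))Gz,\qquad\|Gz\|_{a,b}^2\le K\Delta(a,b+T).$$

**Lemma 3.2.** *There is an $s_0\in(0,\frac14)$ such that $|y(t)|_s+|S(t)y_0|_s\le K_s|y_0|_s$ for $0<s<s_0$ and all $t\ge0$.*

By (3.7) and (3.9),
$$|y(b)-S(b-a)y(a)|^2\le K(H(a)-H(b)).\tag{3.10}$$
Conversely, let $z(t)=S(t)x$, and let $y^a$ be the RHC trajectory with $y^a(0)=z(a)$. The difference $z(a+\cdot)-y^a$ starts at zero and has the residual $g=-\Gamma(\rho)Gz(a+\cdot)$. So (3.7), (3.9), and Lemma 3.1 give
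$$|z(b)-y^a(b-a)|^2\le K\big(|z(a)|^2-|z(b+T)|^2\big).\tag{3.11}$$
Both $H$ and $|z|^2$ are nonincreasing, so the right-hand sides of (3.10) and (3.11) tend to zero as $a\to\infty$, uniformly in $b\ge a$. Letting first $b\to\infty$ and then $a\to\infty$ proves (i).

For (ii), let the initial states have $|\cdot|_s$-norm at most one, and let the constants also depend on $s$ and $m$. If $S$ has the rate $m$, take $f=H\le|y|^2$ and use (3.10). If RHC has the rate $m$, take $f=|z|^2$ and use (3.11). In both cases, Lemma 3.2 gives
$$f(b+T)\le Km(b-a)^2+K\big(f(a)-f(b+T)\big).$$
Hence $f(b+T)\le\theta f(a)+Km(b-a)^2$ for some $\theta<1$.

Let $c=\sup_t m(t)/m(2t)$ and choose $n$ with $c^2\theta^n\le\frac12$. For $t\ge2nT$, splitting $[t,2t]$ into $n$ equal parts gives $f(2t)\le\theta^nf(t)+Km(t/(2n))^2$. Therefore
$$\frac{f(2t)}{m(2t)^2}\le\frac12\,\frac{f(t)}{m(t)^2}+K.$$
Since $f/m^2$ is bounded on $[0,4nT]$, it is bounded on $[0,\infty)$. For $f=|z|^2$, this is the claim. For $f=H$, the claim follows from (3.10) with $a=b/2$ and Lemma 3.2. ∎

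### 3.4. Global stability of nonlinear RHC (Theorem 2.6)

Inequality (2.6) and $|x|^2\le E(x)$ imply
$$E(x(b))^{1/2}\le E(x(a))^{1/2}+\|B\|\int_a^b|v|\,dt,\tag{3.12}$$
so all solutions are global. Let $V_r$ now denote the value function of the constrained problem. The zero control gives $V_r\le rE$. Define $H(t)=V_{\rho(t)}(y(t))/\rho(t)$, so that $0\le H\le E(y)$.

**Step 1: the monotonicity of $H$.** Along a minimizer $(x,v)$ on $[0,T]$, the function $\psi(t)=V_{T-t}(x(t))/(T-t)$ is the mean of $\ell$ over $[t,T]$. Therefore
$$\psi'=-\frac{E(x)-\psi+|v|^2}{T-t}\le0,\qquad E(x(T))\le\psi(\tau).$$
Extending $v$ by zero gives $V_T(x(\tau))\le\sigma\psi(\tau)+\tau E(x(T))\le T\psi(\tau)$. So $H$ does not increase at updates either, and
$$\int_a^b\big(E(y)-H+|u|^2\big)dt\le T(H(a)-H(b)).\tag{3.13}$$

Let $d=\sigma/2$. By (3.13), the cost on $[a,a+d]$ is at most $(T+d)H(a)$. Averaging (3.12) over the starting time then gives
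$$E(y(a+d))\le KH(a).\tag{3.14}$$
Together with (3.12) on $[0,d]$, this yields $E(y(t))\le KE(y_0)$, which proves the first claim.

From here on, $|y_0|\le R$, and constants may depend on $R$. All solutions below stay in a fixed ball, on which $F$ is Lipschitz.

**Step 2: the damping residual.** Fix $t$. Let $z$ be the uncontrolled solution with $z(0)=y(t)$, and let $\eta=\|B^*z\|_{0,d}$. Take $v=-\varepsilon B^*z$ on $[0,d]$ and $v=0$ afterwards. This control has values in $U_{\rm ad}$ if $\varepsilon\in(0,1)$ is small, uniformly in $t$.

By Grönwall's lemma, the corresponding state $x$ satisfies $|x-z|\le K\varepsilon\eta$ on $[0,d]$. So (2.6) gives
$$E(x(s))\le E(y(t))-2\varepsilon\|B^*z\|_{0,\min\{s,d\}}^2+K\varepsilon^2\eta^2.$$
Since $\rho(t)\ge2d$, using $v$ as a competitor shows that
$$\rho(t)H(t)\le\rho(t)E(y(t))-2\varepsilon d\,\eta^2+K\varepsilon^2\eta^2.$$
Fixing $\varepsilon$ small enough gives $\eta^2\le K(E(y(t))-H(t))$.

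Also $|y(t+s)-z(s)|\le K\|u\|_{t,t+d}$ for $0\le s\le d$. Hence
$$\|B^*y\|_{t,t+d}^2\le K(E(y(t))-H(t))+K\|u\|_{t,t+d}^2.$$
Integrating over $t\in[a,b]$ and using (3.13) shows that $w=u+B^*y$ satisfies
$$\|w\|_{a+d,b}^2\le K(H(a)-H(b+d)).$$

**Step 3: comparison with the damped system.** Let $z$ now solve the damped system with $z(0)=y(a+d)$, and let $b=a+d+L$ with $L>0$. The state $y$ solves the damped system with the additional input $Bw$. By Grönwall's lemma and Step 2,
$$H(b+d)\le E(y(b))\le K|z(L)|^2+K_L\big(H(a)-H(b+d)\big),$$
where only $K_L$ depends on $L$. Letting $a\to\infty$ and then $L\to\infty$ proves (i).

In case (ii), (3.14) allows $L$ to be fixed so that $K|z(L)|^2\le\frac12H(a)$. Then
$$H(a+L+2d)\le\frac{K_L+1/2}{K_L+1}\,H(a),\qquad a\ge0.$$
So $H$ decays exponentially, and (3.14) completes the proof. ∎

## 4. Examples

### 4.1. Wave equations

Let $\Omega$ be a smooth, bounded, connected domain, let $\chi\in C^\infty(\overline\Omega)$, and let $0<\tau<T$ be arbitrary.

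**Example 1 (Boundary control).** Consider $q_{tt}=\Delta q$, with $q=u$ on an open set $\Sigma\subseteq\partial\Omega$ and $q=0$ on the rest of the boundary. On $X=L^2(\Omega)\times H^{-1}(\Omega)$ with $U=L^2(\Sigma)$, the generator is skew-adjoint and $B$ is admissible [21]. If $\Sigma$ satisfies the GCC of [4], the system is exactly controllable, so $\gamma<\infty$. By Theorem 2.3, RHC is exponentially stabilizing, even if waves travel only a tiny distance within one window.

**Example 2 (No geometric condition).** Consider $q_{tt}=\Delta q+\chi u$ on $X=H_0^1(\Omega)\times L^2(\Omega)$, with any $\chi\not\equiv0$. The damped equation satisfies $|S(t)x|\le K|x|_{D(A)}/\log(2+t)$, see [16, 9]. By density, interpolation, and Theorem 2.5, all RHC trajectories tend to zero, and
$$|y(t)|\le\frac{K|y_0|_s}{(\log(2+t))^{s}},\qquad0<s<s_0.$$

**Example 3 (A constrained nonlinear wave equation).** Let $\Omega\subset\mathbb R^3$. On the same state space, consider
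$$q_{tt}=\Delta q-q^3+\chi u,\qquad|u(t)|_{L^2(\Omega)}\le\delta,\qquad E=\int_\Omega\big(|\nabla q|^2+q_t^2+\tfrac12q^4\big),$$
with any $\delta>0$. Assumption 2 holds, and minimizers exist by the direct method. Suppose that $|\chi|$ has a positive lower bound on an open set satisfying the GCC. Then the damped system is exponentially stable on bounded sets, by Joly and Laurent [14]. Theorem 2.6 shows that RHC with any one fixed pair $(T,\tau)$ drives every finite-energy state to zero exponentially.

### 4.2. Sharpness

**Example 4 (The rate and the horizon).** For the scalar system $\dot x=\omega x+bu$ with $b\ne0$, one has $b^2\gamma^2=1+2\omega\gamma$, and the closed loop is $\dot y=(\omega-b^2P(\rho(t)))y$.

If $\omega=0$, the decay rate is at most $\min\{T/\gamma^2,1/\gamma\}$. For $\tau\le T/2$, the rate in Theorem 2.3 is at least $1/34$ of this value.

If $0<2\omega\gamma\le1$ and $T\le\omega\gamma^2/4$, then $b^2P(\rho)\le2\gamma^{-2}Te^{1/8}<\omega$, so RHC is unstable. On the other hand, (2.4) holds for $T-\tau>22\omega\gamma^2$. The order $\omega\gamma^2$ is thus sharp in this range.

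**Example 5 ($\tau=T$ must be excluded).** Consider $x_t+x_\zeta=0$ in $L^2(0,1)$, with $x(t,0)=x(t,1)+u(t)$. Here $\omega=0$ and $\gamma<\infty$. Take $T=\tau=1$. The characteristic starting at $\zeta$ crosses the boundary when a time $\zeta$ remains, so the control minimizes $u^2+\zeta(y_0(\zeta)+u)^2$. Hence $y(k,\zeta)=(1+\zeta)^{-k}y_0(\zeta)$, and RHC is not exponentially stabilizing.

**Example 6 (Boundedness cannot replace dissipativity).** Let
$$A=\begin{pmatrix}0&0\\2&-1\end{pmatrix},\qquad B=\begin{pmatrix}1\\-1\end{pmatrix},\qquad\tau=T/2.$$
The pair is controllable and $e^{At}$ is bounded. Since $P(r)=rI+O(r^2)$, the map $y_k\mapsto y_{k+1}$ equals $e^{\tau\tilde A}$ with $\tilde A=A-\frac34TBB^\top+O(T^2)$. Because $\det\tilde A=-\frac34T+O(T^2)$, RHC is unstable for small $T$.

**Example 7 (No suboptimality bound for $\gamma=\infty$).** On complex $\ell^2$, let $\dot x_j=\mathrm{i}jx_j+u_j/j$. Then $V_\infty(x)=\sum_jj|x_j|^2$, while $|y_j(t)|\ge e^{-Tt/j^2}|y_j(0)|$. For $y_j(0)=j^{-3/2}$, the optimal cost is finite and $y(t)\to0$, but the RHC cost is infinite for all $T$ and $\tau$.

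## 5. Conclusions and discussions

For a dissipative linear system with energy cost and $\gamma<\infty$, the horizons $0<\tau<T$ affect the speed and the cost of RHC, but not its stability. For a slightly unstable system, the required horizon is at most of order $\omega\gamma^2$. The scope of these conclusions is as follows.

1. **The cost.** The state cost must be the energy in which growth is measured, as Example 6 shows. Semidefinite costs are not covered. This includes the position cost in the first example of [22].

2. **Discretization.** Theorem 2.3 applies, with the same horizons, to every stabilizable space discretization that is dissipative in the discrete energy used as the cost. The rate $\mu$ and the suboptimality factor are uniform in the mesh whenever $\gamma$ is.

3. **Long horizons.** For large $T-\tau$, the exponential suboptimality estimates in [8, 22] are sharper than Theorem 2.3 in their settings.

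4. **Regularity.** Theorem 2.5(ii) is proved only for $s<s_0$. The control jumps at the updates, and it remains open whether smoother initial states attain the faster rates known for damping.

5. **Model errors and state constraints.** Neither is treated here.

## Appendix A. The normalized Riccati operator

*Proof of Lemmas 2.1 and 2.2.* Let $(x,u^*)$ be optimal on $[0,r]$, let $(z,v)$ be any trajectory, and let $0\le t<r$. By Bellman's principle, $(x,u^*)$ is optimal on $[t,r]$. It is therefore orthogonal in $L^2(t,r)$ to all trajectories whose state vanishes at time $t$. Replacing $(z,v)$ by the optimal trajectory from $z(t)$ and polarizing gives
$$\langle P(r-t)x(t),z(t)\rangle=\int_t^r\big(\langle x,z\rangle+\langle u^*,v\rangle\big)ds.$$
Since $\varphi'=1+2\omega\varphi$, the function $\beta(t)=\langle\Pi(r-t)x(t),z(t)\rangle$ satisfies
$$\beta'=2\omega\beta-\frac{\langle(I-\Pi(r-t))x,z\rangle+\langle u^*,v\rangle}{\varphi(r-t)}.\tag{A.1}$$

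The zero control shows that $0\le\Pi\le I$. For $(z,v)=(x,u^*)$, (A.1) thus shows that $e^{-2\omega t}\beta(t)$ is nonincreasing. Moreover,
$$\beta(t)\ge\frac1{\varphi(r-t)}\int_t^r|x|^2ds\to|x(r)|^2\qquad\text{as }t\to r.$$
This proves (2.2). Extending $u^*$ by zero now gives, for $h>0$,
$$V_{r+h}(x(0))\le V_r(x(0))+\varphi(h)|x(r)|^2\le\frac{\varphi(r)+e^{2\omega r}\varphi(h)}{\varphi(r)}V_r(x(0)).$$
The numerator equals $\varphi(r+h)$, so $\Pi$ is nonincreasing.

Finally, (A.1) with $r=T$ is (2.3) between updates. At $t=k\tau$, the function $\langle\Pi_ty,z\rangle$ jumps by $-\langle Ny(k\tau),z(k\tau)\rangle$. ∎

## Appendix B. Regularity of the closed loop

Here $\omega=0$ and $B$ is bounded.

*Proof of Lemma 3.1.* Define the bounded nonnegative quadratic form
$$Q(x)=|x|^2-|e^{AT}x|^2+\int_0^T|B^*e^{At}x|^2dt,$$
and define $G=G^*\ge0$ by $|Gx|^2=|B^*x|^2+Q(x)$.

Consider a trajectory with $z(0)=x$, and write $z(t)=e^{At}x+\zeta(t)$ for $t\le T$. Then $|\zeta(t)|\le K\|v\|_{0,t}$, and
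$$\langle e^{At}x,\zeta(t)\rangle=\int_0^t\langle B^*\Lambda_se^{As}x,v(s)\rangle\,ds,\qquad\Lambda_s=e^{A^*(t-s)}e^{A(t-s)}.$$
Because $0\le\Lambda_s\le I$, one has $|(I-\Lambda_s)e^{As}x|^2\le|e^{As}x|^2-|e^{At}x|^2\le Q(x)$. Hence
$$\big|\,|z(t)|^2-|e^{At}x|^2-|\zeta(t)|^2\big|\le K\|v\|_{0,t}\,Q(x)^{1/2}.\tag{B.1}$$

Combining (B.1) at $t=T$ with (3.6) and $B^*e^{At}x=B^*z-B^*\zeta$ gives
$$Q(x)\le K\Delta(0,T)+K\Delta(0,T)^{1/2}Q(x)^{1/2}.$$
By time invariance, $Q(z(t))\le K\Delta(t,t+T)$. The interval function $\Delta$ is nonnegative and additive, so $\int_a^b\Delta(t,t+T)\,dt\le T\Delta(a,b+T)$. With (3.6), this proves the estimate for $Gz$.

Next, let $0\le r<r'\le T$, and let $(z,v)$ be optimal on $[0,r']$. By (B.1),
$$|z(t)|^2\ge|x|^2-Q(x)-K\|v\|_{0,r'}Q(x)^{1/2}.$$
Since $V_{r'}(x)\le r'|x|^2$, this implies $\|v\|_{0,r'}^2\le KQ(x)$. Therefore
$$V_{r'}(x)-V_r(x)\ge\int_r^{r'}|z|^2dt\ge(r'-r)\big(|x|^2-KQ(x)\big).$$
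So $M=I-(P(r')-P(r))/(r'-r)$ satisfies $\langle Mx,x\rangle\le KQ(x)$. Lemma 2.1 and the monotonicity of $P$ give $0\le M\le I$, and thus $|Mx|^2\le KQ(x)$. It follows that
$$|B^*(P(r')-P(r))x|\le K(r'-r)|Gx|.$$

As $P(0)=0$ and $|B^*x|\le|Gx|$, the formula $\Gamma(r)Gx=B^*(I-P(r))x$ defines bounded operators on the range of $G$ that are Lipschitz in $r$. Extend them by continuity to the closure of this range and by zero to its orthogonal complement. ∎

*Proof of Lemma 3.2.* Since $\|S(h)-e^{Ah}\|\le h\|B\|^2$, replacing $e^{Ah}$ by $S(h)$ in $|\cdot|_s$ gives an equivalent norm. This proves the estimate for $S(t)y_0$.

For $w\in L^2(\mathbb R;U)$ with support bounded from below, define
$$(\mathcal Gw)(t)=G\int_{-\infty}^tS(t-t')Bw(t')\,dt',\qquad\mathcal Tw=w-\Gamma(\rho)\mathcal Gw.$$
By Lemma 3.1, both operators extend boundedly to $L^2(\mathbb R)$, and $\mathcal T$ maps the residual $w$ of a trajectory starting from zero to its residual $g$.

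By (3.9), $\mathcal T$ is bounded below. Its range contains every $g\in L^2$ supported in a half-line $[a,\infty)$. Indeed, solve $\dot z=Az+B(g-B^*P(\rho)z)$ with $z(a)=0$, and use (3.9) to see that $w\in L^2$. Hence $\mathcal T$ is invertible on $L^2(\mathbb R;U)$.

The operator $\mathcal G$ commutes with translations, so it is bounded on every Sobolev space $H^s(\mathbb R)$. The function $\Gamma(\rho(t))$ is the sum of a periodic Lipschitz function and $\rho(t)(\Gamma(T)-\Gamma(\sigma))/\tau$. The scalar sawtooth $\rho$ is a multiplier on $H^s(\mathbb R)$ for $|s|<\frac12$, see [20]. So $\Gamma(\rho)$ and $\mathcal T$ are bounded on these spaces.

Sneiberg's theorem [19] states that, for an operator bounded on a complex interpolation scale, the set of interior parameters at which it is invertible is open. After complexification, it shows that $\mathcal T$ is invertible on $H^{s_0}$ for some $s_0\in(0,\frac14)$. By real interpolation between $L^2$ and $H^{s_0}$ [6], the operator $\mathcal T^{-1}\Gamma(\rho)$ is bounded for the norm
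$$[f]_s=\|f\|_{L^2(\mathbb R)}+\sup_{0<h\le1}h^{-s}\|f(\cdot+h)-f\|_{L^2(\mathbb R)},\qquad0<s<s_0.$$

Now let $w=u+B^*y$ and $\eta(t)=GS(t)y_0$, both extended by zero to $t<0$. Lemma 3.1 gives $\|\eta\|_{L^2}\le K|y_0|$ and
$$\|\eta(\cdot+h)-\eta\|_{L^2}\le Kh^{1/2}|y_0|+K|S(h)y_0-y_0|.$$
So $[\eta]_s\le K|y_0|_s$. By (3.9), $w\in L^2$, and $g=0$ means that $\mathcal Tw=\Gamma(\rho)\eta$. Hence $[w]_s\le K_s|y_0|_s$.

The variation of constants formula and (3.7) now give, for $0<h\le1$,
$$|y(t+h)-y(t)|\le|S(h)y_0-y_0|+\|w(\cdot+h)-w\|_{L^2}\le K_sh^s|y_0|_s.$$
Finally, $|y(t+h)-e^{Ah}y(t)|\le Kh^{1/2}|y_0|$ by (3.8), and $|y(t)|\le K|y_0|$ by (3.7) and (3.9). These three estimates prove the lemma. ∎
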